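# Minimizing the Tongue-and-Groove Index by Recombining Leaf Positions

Claude

*Autonomous unpublished manuscript*

## Abstract

A multileaf collimator delivers a fluence map as a weighted sum of apertures, each of which consists of one leaf position per row. Leaf positions of the same row and intensity can be exchanged between apertures without changing the fluence, the number of apertures, or the beam-on-time. Taşkın, Smith, Romeijn, and Dempsey use this freedom to reduce the tongue-and-groove index, by maximizing the overlap of adjacent rows. We ask how well the index itself can be minimized when the leaf positions are fixed. We show that the worst-case ratio of the overlap rule is exactly $K-1$ for $K\ge2$ apertures, and that exact minimization is strongly NP-hard. Approximability depends on how the leaf ends within a row were paired. If they are paired as in a sweep, we give a polynomial-time algorithm that is exact for a single intensity, as well as a 2-approximation and a polynomial-time approximation scheme for arbitrary intensities. The scheme also applies to the nested leaf positions of Taşkın et al., provided that a bounded number of apertures of each intensity expose any one bixel. If a nested row may lie next to a sweep row, no approximation scheme exists unless P = NP, even when every intensity is used only twice.

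## 1 Introduction and Literature Survey

In intensity modulated radiation therapy, a fluence map is a nonnegative integer matrix whose entries are called *bixels*. A multileaf collimator delivers it as a sum of *apertures* with positive integer intensities. In each row, an aperture exposes an interval of columns, possibly empty, which is called a *leaf position*.

Neighboring leaves interlock. As a result, the strip between two vertically adjacent bixels is underdosed if one aperture exposes only the upper bixel and another exposes only the lower one. Que et al. [13] measure this effect by the *tongue-and-groove index* (TGI). For every two vertically adjacent bixels, each such pair of apertures contributes the smaller of its two intensities.

Taşkın et al. [16] minimize treatment time by first choosing a multiset of intensities and then decomposing each row separately. Their method leaves open which leaf positions of equal intensity share an aperture. We call such a choice a *recombination*. They select one by solving assignment problems that maximize the number of columns exposed in both of two adjacent rows. We refer to this as the *overlap rule*.

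As an example, consider three apertures of unit intensity. The overlap rule returns

$$\begin{bmatrix}1&1&1&1&1&1\\1&1&1&0&2&2\end{bmatrix}=\begin{bmatrix}1&1&1&1&1&1\\1&1&1&0&0&0\end{bmatrix}+\begin{bmatrix}0&0&0&0&0&0\\0&0&0&0&1&1\end{bmatrix}+\begin{bmatrix}0&0&0&0&0&0\\0&0&0&0&1&1\end{bmatrix}.$$

Each of the last two columns contributes 2, so the TGI is 4. Exchanging the lower rows of the first two apertures decreases the overlap, yet it also decreases the TGI to 3. This raises the question studied here: *how closely can the best recombination be approached in polynomial time?*

Most algorithmic work on the tongue-and-groove effect changes the leaf positions themselves. Van Santvoort and Heijmen [17], Que et al. [13], Kamath et al. [10], and Kalinowski [9] remove the effect by synchronizing the leaves, generally at the price of a longer treatment. Chen et al. [6] use matching techniques within a sequencing algorithm that controls the delivery error. The closest earlier work is Section 2.5 of [16], which reports large reductions in TGI but gives no performance guarantee. We are not aware of a previous complexity or approximation result for TGI minimization over recombinations.

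Several of our tools are standard. Convex optimization under difference constraints is treated by Ahuja et al. [1], and rounding with a common threshold by Bertsimas et al. [4]. Skutella [14] combined convex quadratic relaxations with independent rounding. The shifting argument is in the manner of Baker [3] and Hochbaum and Maass [8], and our reduction is related to the job interval selection problem studied by Spieksma [15].

The contribution of this paper rests on two structural observations. First, the overlaps attainable between two sweep rows are described by difference constraints. Second, at every column either rounding is nearly harmless or the problem can be cut in two after a bounded number of guesses.

In Section 2 we formulate the problem, analyze the overlap rule, and state our hardness results. In Section 3 we develop the algorithms. Section 4 concludes the paper.

## 2 The Recombination Problem

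### 2.1 Formulation

Suppose that there are $n$ columns and $K$ apertures, of which $x_\ell$ have intensity $\ell$. For every row and every intensity $\ell$ in use, we are given an explicit list of $x_\ell$ leaf positions. We distinguish two kinds of lists.

- A list is *nested* if any two of its intervals are disjoint or one contains the other.
- A list is a *sweep* if its nonempty intervals can be ordered so that both their left ends and their right ends are nondecreasing.

We call an instance nested, or a sweep, if all of its lists are. The *depth* $d\ge1$ of an instance is the largest number of intervals in one list that contain a common column.

Both kinds arise from the bixel decompositions computed in [16], which specify how many apertures of each intensity expose each bixel. Algorithm 3 of [16] extends every leaf position as far as possible, and so produces nested lists. Pairing the $r$-th left end with the $r$-th right end, as in the method of Bortfeld et al. [5], produces sweeps with the same number of leaf positions. For instance, the counts $(1,2,1)$ yield $\{[1,3],[2,2]\}$ and $\{[1,2],[2,3]\}$, respectively. Neither rule is always better. Next to the row $(1,1,1)$ only the first permits a TGI of zero, and next to $(1,0,1)$ only the second does.

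A recombination is specified by a perfect matching between the lists of every two adjacent rows, for each intensity. These matchings can be chosen independently, and the TGI is a sum over pairs of adjacent rows. It therefore suffices to study two rows, and we do so from now on.

Let $p_{\ell j}$ and $q_{\ell j}$ be the numbers of intervals of intensity $\ell$ that contain column $j$ in the upper and lower row, and let $\delta_{\ell j}=p_{\ell j}-q_{\ell j}$. If $o_{\ell j}$ matched pairs have both intervals containing $j$, we define the *deficiency*

$$e_{\ell j}=\min\{p_{\ell j},q_{\ell j}\}-o_{\ell j}\ \ge 0 .$$

Write $a^+=\max\{a,0\}$ and $a^-=\max\{-a,0\}$. At column $j$, exactly $\delta^+_{\ell j}+e_{\ell j}$ apertures of intensity $\ell$ expose only the upper bixel, and $\delta^-_{\ell j}+e_{\ell j}$ expose only the lower one. Hence the TGI equals

$$
\begin{aligned}
F(\mathbf e)&=\sum_{j}\sum_{\ell,h}\min\{\ell,h\}\,(\delta^+_{\ell j}+e_{\ell j})(\delta^-_{hj}+e_{hj})\\
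&=F_0+\sum_j\Big(\sum_\ell\gamma_{\ell j}e_{\ell j}+Q(\mathbf e_j)\Big).
\end{aligned}\tag{1}
$$

Here $F_0\ge0$ is a constant, $\mathbf e_j=(e_{\ell j})_\ell$, and

$$\gamma_{\ell j}=\sum_h\min\{\ell,h\}\,|\delta_{hj}|,\qquad Q(\mathbf e_j)=\sum_{\ell,h}\min\{\ell,h\}\,e_{\ell j}e_{hj}=\int_0^\infty\Big(\sum_{\ell\ge t}e_{\ell j}\Big)^2dt. \tag{2}$$

Thus $F$ is convex, and it is nondecreasing on nonnegative vectors. We may work with partial matchings, since completing a matching cannot increase any deficiency. For integer $\mathbf e\ge\mathbf 0$ we also have

$$\sum_\ell \ell\,e_{\ell j}\le Q(\mathbf e_j). \tag{3}$$

### 2.2 Analysis of the Overlap Rule

In this notation, the overlap rule minimizes $\sum_j e_{\ell j}$ separately for each $\ell$.

**Proposition 1.** For $K\ge2$, the overlap rule returns at most $K-1$ times the minimum TGI. This factor cannot be improved, even for unit intensities and instances that are both nested and sweeps.

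*Proof.* At column $j$, the number of apertures exposing exactly one of the two bixels is $\sum_h(|\delta_{hj}|+2e_{hj})\le K$. If some $e_{\ell j}$ is positive, it follows that $\sum_h(|\delta_{hj}|+e_{hj})\le K-1$. By (1)–(3), every recombination therefore satisfies

$$F_0+\sum_{\ell,j}\ell e_{\ell j}\ \le\ F(\mathbf e)\ \le\ F_0+(K-1)\sum_{\ell,j}\ell e_{\ell j}.$$

The overlap rule minimizes the sum appearing on both sides, which gives the upper bound.

For tightness, let $N\ge2$. Give the upper row the interval $[1,2N]$ and $K-1$ empty intervals. Give the lower row $[1,N]$ and $K-1$ copies of $[N+2,2N]$. The overlap rule matches $[1,2N]$ with $[1,N]$, for a TGI of $(K-1)(N-1)$. Matching it with $[N+2,2N]$ instead gives a TGI of $N$. The ratio tends to $K-1$ as $N$ grows. □

### 2.3 Complexity

The decision version of our problem is the following.

TGI-RECOMBINATION
INSTANCE: Lists of leaf positions for each row and intensity, and an integer $U$.
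QUESTION: Is there a recombination whose TGI is at most $U$?

**Proposition 2.** Consider instances in which every intensity is used exactly twice.

(a) TGI-RECOMBINATION is strongly NP-complete, even at depth 1, where every instance is both nested and a sweep.

(b) At depth 2, with a nested upper row and a sweep lower row, there is a constant $\varepsilon_0>0$ such that approximating the minimum TGI within a factor $1+\varepsilon_0$ is NP-hard.

*Proof.* See Appendix A. □

**Remark 1.** These negative results persist when the given decomposition is required to be optimal. Append a zero row, followed by a row in which the $K$ intensities appear separated by zeros, adding zero columns if necessary. The last row requires $K$ apertures and a beam-on-time equal to the sum of the intensities. The given intensity multiset is then optimal for both criteria, and the new rows add nothing to the TGI.

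## 3 Solution Approach

In Section 3.1 we construct a relaxation that can be rounded with small variance, and in Section 3.2 we derive its direct consequences. Sections 3.3 and 3.4 turn it into an approximation scheme. Throughout, we set $\kappa=1$ if the instance is a sweep and $\kappa=d$ otherwise.

### 3.1 A Relaxation for One Intensity

We fix an intensity and suppress the index $\ell$. The two lists need not have equal length.

**Lemma 1.** There is a polytope $P\subseteq\mathbb R^n_+$, given as the projection of a linear system of polynomial size, with the following properties.

(i) $P$ contains the deficiency vector of every matching.

(ii) Given a rational $\mathbf e\in P$, we can compute in polynomial time a distribution on polynomially many pairs $(M,\tilde{\mathbf e})$. In each pair, $M$ is a matching whose deficiency vector is at most the integer vector $\tilde{\mathbf e}$. Moreover, $\mathbb E[\tilde e_j]=e_j$ and $\operatorname{Var}(\tilde e_j)\le\kappa e_j$ for all $j$.

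(iii) For sweeps, $\tilde e_j$ is always $\lfloor e_j\rfloor$ or $\lceil e_j\rceil$.

*Proof.* If the instance is not a sweep, let $P$ be the image of the bipartite matching polytope under the affine map that gives the deficiencies. Write a preimage of $\mathbf e$ as a convex combination of matchings. Their deficiencies lie in $[0,d]$, so $\operatorname{Var}(\tilde e_j)\le\mathbb E[\tilde e_j^2]\le d\,e_j$.

Now consider sweeps, and number the nonempty upper intervals $I_1,I_2,\ldots$ in sweep order. Let $u_t$ count those with left end at most $t$, and let $v_s$ count those with right end less than $s$. Then $I_k$ has left end at most $t$ and right end at least $s$ if and only if $v_s<k\le u_t$. Define $u'_t$ and $v'_s$ likewise for the lower row. Let $P$ be the projection onto $\mathbf e$ of the system

$$0\le S_1\le\cdots\le S_n\le K,\qquad 0\le R_1\le\cdots\le R_n\le K, \tag{4}$$

$$S_t-R_s\le\min\{(u_t-v_s)^+,\ (u'_t-v'_s)^+\}\qquad\forall\ s,t=1,\ldots,n, \tag{5}$$

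$$e_j=\min\{p_j,q_j\}-(S_j-R_j)\qquad\forall\ j=1,\ldots,n. \tag{6}$$

Constraint (5) with $s=t=j$ gives $e_j\ge0$.

To prove (i), consider the nonempty intersections of the matched pairs. Let $S_t$ count those with left end at most $t$, and let $R_s$ count those with right end less than $s$. Then (4) and (6) hold. The difference $S_t-R_s$ is at most the number of intersections with left end at most $t$ and right end at least $s$. In each row, these intersections lie in distinct intervals having the same two properties. This gives (5).

Next, we show that every integer solution of (4)–(6) yields a matching with deficiency at most $\mathbf e$. For $r=1,\ldots,K$, the set $D_r=\{j:R_j<r\le S_j\}$ is an interval by (4). When it is nonempty, write $D_r=[t_r,s_r]$. If $r'\le r$ and both $D_{r'}$ and $D_r$ are nonempty, then $S_{t_r}-R_{s_{r'}}\ge r-r'+1>0$. Hence (5) implies

$$u_{t_r}\ge v_{s_{r'}}+r-r'+1 .$$

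For nonempty $D_r$, define

$$k(r)=\max\{v_{s_{r'}}+r-r'+1:\ r'\le r,\ D_{r'}\ne\emptyset\}.$$

The function $k$ is strictly increasing and satisfies $v_{s_r}<k(r)\le u_{t_r}$. The intervals $I_{k(r)}$ are therefore distinct, and $I_{k(r)}\supseteq D_r$. Choose distinct lower intervals containing the sets $D_r$ in the same way, and match the two intervals chosen for each $r$. Column $j$ lies in at least $S_j-R_j$ of the sets $D_r$, so its deficiency is at most $e_j$.

Finally, given a fractional solution, draw $\omega$ uniformly from $[0,1)$. Replace every $S_t$ by $\lfloor S_t+\omega\rfloor$ and every $R_s$ by $\lfloor R_s+\omega\rfloor$. There are at most $2n+1$ outcomes. Each satisfies (4) and (5), because these constraints bound single variables or differences of two variables by integers. Each difference $S_j-R_j$ is rounded up or down and keeps its expectation. This proves (iii). The variance of $\tilde e_j$ is at most the fractional part of $e_j$, which completes (ii). □

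We denote the polytope for intensity $\ell$ by $P_\ell$.

**Lemma 2.** Let $\Phi$ be a quadratic polynomial in the variables $e_{\ell j}$ with nonnegative coefficients, in which only variables of the same column are multiplied. Let $\phi_{\ell j}$ be the coefficient of $e_{\ell j}^2$. Given $\mathbf e\in\prod_\ell P_\ell$, we can find in polynomial time matchings whose $\Phi$-value is at most

$$\Phi(\mathbf e)+\kappa\sum_{\ell,j}\phi_{\ell j}e_{\ell j}.$$

*Proof.* Apply Lemma 1 independently to each intensity. Then

$$\mathbb E[\Phi(\tilde{\mathbf e})]=\Phi(\mathbf e)+\sum_{\ell,j}\phi_{\ell j}\operatorname{Var}(\tilde e_{\ell j}),$$

which is at most the stated bound. Fix the outcomes one intensity at a time without increasing the conditional expectation, which is computable from first and second moments. Since $\Phi$ is nondecreasing, the resulting matchings have value at most $\Phi(\tilde{\mathbf e})$. □

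### 3.2 Exact and Constant-Factor Algorithms

Convex quadratic programs with rational data are solvable exactly in polynomial time [11]. We use this fact here and in Section 3.4.

**Proposition 3.** In polynomial time, we can find

(a) an optimal recombination of a sweep instance with a single intensity;

(b) a recombination of any sweep instance whose TGI is at most twice the minimum;

(c) a recombination of any instance of depth $d$ whose TGI is at most $d+1$ times the minimum.

*Proof.* With a single intensity $\ell$, we have $F=\ell\sum_je_j(e_j+|\delta_j|)$. Replace each summand by its piecewise linear interpolant at the integers. Minimizing the resulting convex function over $P$ is a linear program, and its value is a lower bound by Lemma 1(i). By Lemma 1(ii) and (iii), the expectation of $F(\tilde{\mathbf e})$ equals this value. The best of the outcomes is therefore optimal, which proves (a).

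For (b) and (c), minimize $F(\mathbf e)+\kappa\sum_{\ell,j}\ell e_{\ell j}$ over $\prod_\ell P_\ell$. By (3), the deficiencies of an optimal recombination have objective value at most $1+\kappa$ times the minimum TGI. Now apply Lemma 2 with $\Phi=F$ and $\phi_{\ell j}=\ell$. □

The rounding error in this proof is linear in the deficiencies, while their cost is quadratic. The error thus matters only at columns where few apertures expose exactly one bixel. Our scheme handles those columns by enumeration.

### 3.3 Grouping the Intensities

Counting apertures is meaningful only among comparable intensities, so we first separate intensities of very different sizes. Fix a rational $\varepsilon\in(0,1]$ and let $\tau=\lceil16/\varepsilon^2\rceil$. For a shift $\sigma\in\{0,\ldots,\tau-1\}$ and each integer $g$, set $\theta_g=2^{\sigma+g\tau}$. Let $G_g$ be the set of intensities in use that lie in $(\theta_g,\theta_{g+1}]$. Define

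$$z_{gj}=\sum_{\ell\in G_g}e_{\ell j},\qquad Q_g(\mathbf e_j)=(1+\varepsilon)\int_{\theta_g}^{\theta_{g+1}}\Big(\sum_{\ell\in G_g,\ \ell\ge t}e_{\ell j}\Big)^2dt+\frac8\varepsilon\,\theta_gz_{gj}^2 .$$

**Lemma 3.** Let $\mathbf e\ge\mathbf 0$. For every shift and every column, $Q(\mathbf e_j)\le\sum_gQ_g(\mathbf e_j)$. For at least one shift,

$$\sum_j\sum_gQ_g(\mathbf e_j)\le(1+2\varepsilon)\sum_jQ(\mathbf e_j).$$

*Proof.* For $t\in(\theta_g,\theta_{g+1}]$, split the sum in the integrand of (2) into its terms from $G_g$ and the remainder $\sum_{h>g}z_{hj}$. The inequality $(a+b)^2\le(1+\varepsilon)a^2+(2/\varepsilon)b^2$ bounds $Q(\mathbf e_j)$ by the integral terms of the $Q_g$ plus

$$\frac2\varepsilon\sum_g\theta_g\Big(\sum_{h\ge g}z_{hj}\Big)^2 .$$

Put $y_h=\sqrt{\theta_h}\,z_{hj}$. Then $\sqrt{\theta_g}\sum_{h\ge g}z_{hj}=\sum_{i\ge0}2^{-i\tau/2}y_{g+i}$. By the triangle inequality, this sequence has Euclidean norm at most $2\|\mathbf y\|$. The displayed expression is thus at most $(8/\varepsilon)\sum_g\theta_gz_{gj}^2$, which proves the first claim.

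For the second claim, the integral terms of the $Q_g$ sum to at most $(1+\varepsilon)Q(\mathbf e_j)$. Moreover,

$$\theta_gz_{gj}^2\le2\int_{\theta_g/2}^{\theta_g}\Big(\sum_{\ell\ge t}e_{\ell j}\Big)^2dt .$$

As $\sigma$ and $g$ vary, $\theta_g$ runs through every integer power of two exactly once. Hence some shift satisfies $\sum_{j,g}\theta_gz_{gj}^2\le(2/\tau)\sum_jQ(\mathbf e_j)$. Since $16/(\varepsilon\tau)\le\varepsilon$, the claim follows. □

### 3.4 An Approximation Scheme

Fix a shift and a nonempty group $G=G_g$, and write $\theta=\theta_g$ and $z_j=z_{gj}$. The *group problem* is to choose the matchings for the intensities in $G$ so as to minimize $\sum_j\Phi_j$, where

$$\Phi_j=\sum_{\ell\in G}\gamma_{\ell j}e_{\ell j}+Q_g(\mathbf e_j).$$

Each $\Phi_j$ is a convex quadratic with nonnegative coefficients. The coefficient of each $e_{\ell j}^2$ is at most $\Lambda\theta$, where $\Lambda=2^{\tau+1}+8/\varepsilon$. Let $\Delta_j=\sum_{\ell\in G}|\delta_{\ell j}|$. Since $\gamma_{\ell j}\ge\theta\Delta_j$ for $\ell\in G$, we have

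$$\Phi_j\ge\theta z_j(\Delta_j+z_j). \tag{7}$$

Set $H=\lceil\kappa\Lambda/\varepsilon\rceil$. For given matchings, we call column $j$ *light* if $\Delta_j+z_j<H$, and *heavy* otherwise. By (7),

$$\kappa\Lambda\theta z_j\le\varepsilon\Phi_j\qquad\text{at every heavy column.} \tag{8}$$

At a light column, $\Delta_j+2z_j<2H$ intervals contain the column while their partners do not. The next lemma shows that the pairing of the other intervals containing the column need not be guessed.

We rank the nonempty intervals of each list by nondecreasing left end. Ties are broken by nondecreasing right end in a sweep instance and by nonincreasing right end in a nested instance. Remaining ties are broken arbitrarily.

**Lemma 4.** Suppose that the instance is nested or a sweep. Then the group problem has an optimal solution in which, for every column and intensity, the pairs whose intervals both contain the column are matched in order of rank.

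*Proof.* Among the optimal solutions, choose one that maximizes the sum, over matched pairs of nonempty intervals, of the product of the two ranks. Suppose that it contains pairs $(I,J')$ and $(I',J)$, where all four intervals contain column $j$, the interval $I$ precedes $I'$, and $J$ precedes $J'$.

For a column $c\le j$, membership in $I'$ implies membership in $I$, and membership in $J'$ implies membership in $J$. For $c>j$, both implications continue to hold in the nested case, and both are reversed in the sweep case. Consequently, the pairs $(I,J)$ and $(I',J')$ overlap at least as often at every column as the original two pairs. Switching to them preserves optimality and increases the sum of products, a contradiction. □

We now build an acyclic network whose nodes are *states*. A state at column $j$ gives every nonempty interval of the group, in both rows, one of the labels *ahead*, *through*, or *behind*. It must obey the following rules.

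- Intervals starting after $j$ are ahead, and intervals ending before $j$ are behind.
- At most $2H$ of the intervals containing $j$ have a label other than through.
- For each intensity, the two rows have equally many through intervals.

The through intervals of each intensity are paired in order of rank. There are at most $(4K+1)^{2H}$ states per column. Column $0$ has a single state, with everything ahead, and column $n+1$ has a single state, with everything behind.

We join a state at $j$ to a state at $j'>j$ if two conditions hold. First, no label moves backward in the order ahead, through, behind. Second, every interval that is through in both states has the same partner in both. The pairs of the two states then form a matching, and we call them the *fixed* pairs of the arc. An interval is *free* on the arc if it is ahead at $j$ and behind at $j'$.

For each arc, we match its free intervals as follows. At a column $c$ with $j<c<j'$, let $e_{\ell c}$ be the deficiency obtained by counting the fixed pairs and the pairs chosen among the free intervals. This is the deficiency for the two lists of free intervals plus a constant. The constant is nonnegative, because no free interval belongs to a fixed pair. We minimize

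$$\sum_{j<c<j'}\big(\Phi_c+\kappa\Lambda\theta z_c\big) \tag{9}$$

over the polytopes of Lemma 1 for the free lists. Lemma 2 then provides matchings for which $\sum_{j<c<j'}\Phi_c$ is at most the minimum of (9).

The length of the arc is this sum plus $\Phi_{j'}$. The last term is evaluated by counting the pairs of the state at $j'$, and is omitted when $j'=n+1$.

**Lemma 5.** For a nested or sweep instance, a shortest path from column $0$ to column $n+1$ yields a solution of the group problem whose value is at most $1+\varepsilon$ times the optimum.

*Proof.* Along any such path, the labels of an interval change monotonically. The interval is therefore either free on exactly one arc, or through in a run of consecutive states with a single partner. Hence the pairs of all states on the path, together with the pairs chosen on its arcs, form a matching. Its deficiencies are at most those used in the arc lengths, so its value is at most the length of the path.

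It remains to exhibit a short path. Take the optimal solution of Lemma 4, and define a state at each of its light columns $j$. If an interval meets its partner, label it ahead, through, or behind according to whether their intersection lies to the right of $j$, contains $j$, or lies to the left of $j$. Label any other interval ahead if it starts after $j$, and behind otherwise.

These labelings are states because the columns are light. By Lemma 4, their pairs are pairs of the optimal solution. Together with the states at $0$ and $n+1$, they form a path.

Consider an arc of this path from $j$ to $j'$, and an optimal pair whose intersection contains a column $c$ with $j<c<j'$. If the intersection contains $j$ or $j'$, the pair is fixed. Otherwise, both of its intervals are free. The optimal solution thus supplies a feasible point for (9) that has its true deficiencies at all columns between $j$ and $j'$. All of these columns are heavy. By (8), the length of the arc is at most $1+\varepsilon$ times the cost of the optimal solution on columns $j+1,\ldots,\min\{j',n\}$. Summing over the arcs completes the proof. □

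**Proposition 4.** TGI minimization has a polynomial-time approximation scheme on sweep instances, with no restriction on the depth or the intensities. It also has one on nested instances of any fixed depth.

*Proof.* For each of the $\tau$ shifts, solve every group problem by Lemma 5 and complete the matchings arbitrarily. Return the best recombination found.

For the analysis, take the shift that Lemma 3 provides for an optimal recombination. Then $F_0$ plus the sum of the group optima is at most $1+2\varepsilon$ times the minimum TGI. By the first part of Lemma 3, the TGI of our solution is at most $F_0$ plus the sum of its group values. The approximation ratio is therefore at most $(1+\varepsilon)(1+2\varepsilon)\le1+5\varepsilon$.

There are at most $K$ nonempty groups for each shift. The running time is $(4K+1)^{O(H)}$ times a polynomial in the input size, where $H=\kappa\,2^{O(1/\varepsilon^2)}$. □

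**Remark 2.** Suppose that the instance is nested or a sweep and that at most $b$ apertures expose any bixel. The network then also gives an exact algorithm. Treat all intensities together, use the column costs in (1), remove the limit $2H$, and keep only arcs between consecutive columns. Lemma 4 holds for this objective with the same proof. There are at most $9^b$ states per column and no rounding takes place, so the running time is $81^b$ times a polynomial.

**Remark 3.** Taşkın et al. [16] also choose among several candidate decompositions of each row, by finding a shortest path in a layered network. Suppose that all candidates satisfy the hypotheses of one of our algorithms, and that this algorithm is used to compute the arc costs. Its guarantee then holds with respect to the best choice of candidates and recombination together.

## 4 Conclusions and Future Research

We have studied how far the tongue-and-groove index can be reduced by exchanging leaf positions of equal intensity, an operation that leaves the number of apertures and the beam-on-time unchanged. Maximizing overlap can miss the optimum by a factor arbitrarily close to $K-1$. For sweeps, and for nested instances of fixed depth, the problem has an approximation scheme. Since it is strongly NP-hard and our hard instances have polynomially bounded objective values, a fully polynomial scheme would imply P = NP. The assumption that adjacent rows pair their leaf ends by the same rule cannot be dropped, even at depth 2.

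We have not settled nested instances of unbounded depth, for which our best guarantee is the factor $d+1$. By the proof of Proposition 4, an analogue of Lemma 1 for nested lists with constant $\kappa$ would give an approximation scheme there as well. We have also not tested the algorithms on clinical data. The scheme is of theoretical interest because of its dependence on $\varepsilon$, and the methods of Proposition 3 and Remark 2 are the natural candidates for such a study.

## Appendix A

*Proof of Proposition 2.* The TGI of a recombination is computable in polynomial time, so the problem is in NP. We reduce from the following problem.

MAX-CUT
INSTANCE: A simple graph $(V,E)$ and an integer $k$.
QUESTION: Can the vertices be assigned to two sides so that at least $k$ edges join different sides?

This problem is NP-complete [7]. There is also a constant $\rho<1$ such that finding a cut with at least $\rho$ times the maximum number of edges is NP-hard [2, 12]. We assume that the graph has no isolated vertices. Let $\eta=|E|$, and let $c^*\ge\eta/2$ be the size of a maximum cut.

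For every vertex $v$ and side $s\in\{0,1\}$, create a *block* of consecutive columns $(v,f,s)$, one for each edge $f$ incident to $v$. Separate consecutive blocks by a spacer column. We define $N=|V|+2\eta$ *items*, each consisting of two intervals that are separated by at least one column.

- The item of a vertex $v$ consists of its two blocks.
- For every edge $f=uv$ and side $s$, one item consists of the single columns $(u,f,s)$ and $(v,f,s)$.

Every block column belongs to exactly two items, and no spacer column belongs to any.

A *selection* chooses one interval from every item. Let $y_j$ be the number of chosen intervals containing column $j$, and let $\chi$ be the number of columns with $y_j=2$. Then $\chi\le2\eta$, and

$$\sum_jy_j=4\eta,\qquad\sum_jy_j^2=4\eta+2\chi. \tag{10}$$

The chosen blocks assign a side to each vertex. If both ends of an edge $f$ are on side $s$, then the item of $f$ and $s$ must choose a column in a chosen block. Every other edge item can avoid the chosen blocks. Hence each selection defines a cut with at least $\eta-\chi$ edges, and the minimum of $\chi$ is $\chi^*=\eta-c^*$.

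Set $W=4\eta N^2+1$. Give item $i=1,\ldots,N$ two apertures of intensity $W+i$, and denote its intervals by $X=[x_1,x_2]$ and $Y=[y_1',y_2']$, with $X$ on the left. For a recombination, let

$$\Gamma=\sum_j\Big(\sum_\ell(\delta^+_{\ell j}+e_{\ell j})\Big)\Big(\sum_\ell(\delta^-_{\ell j}+e_{\ell j})\Big).$$

By (1),

$$W\Gamma\le F\le(W+N)\Gamma. \tag{11}$$

For part (a), let the upper list of the item consist of $[1,n]$ and an empty interval, and let its lower list consist of $X$ and $Y$. The depth is 1. The two possible matchings have the indicator vectors of $X$ and of $Y$ as their deficiencies, so recombinations correspond to selections. We have $\delta_{\ell j}\ge0$ everywhere, and $\sum_\ell\delta_{\ell j}=N-2$ on block columns. By (10),

$$\Gamma=\sum_j(N-2+y_j)\,y_j=4\eta(N-1)+2\chi\le4\eta N .$$

Since $N\Gamma<W$, inequality (11) gives $\Gamma=\lfloor F/W\rfloor$. The graph therefore has a cut with at least $k$ edges if and only if some recombination satisfies

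$$F\le W\big(4\eta(N-1)+2(\eta-k)+1\big)-1 .$$

All numbers in this instance are polynomially bounded, which proves (a).

For part (b), use the upper and lower lists

$$\{[x_1,y_2'],\ [x_2+1,y_1'-1]\}\qquad\text{and}\qquad\{[x_1,y_1'-1],\ [x_2+1,y_2']\},$$

respectively. The first is nested, the second is a sweep, and the depth is 2. The two lists cover every column equally often, so all $\delta_{\ell j}$ vanish. Matching them in the displayed order gives deficiency one exactly on $Y$, and the other matching gives deficiency one exactly on $X$. Hence $\Gamma=4\eta+2\chi$, and its minimum is $\Gamma^*=4\eta+2\chi^*\le5\eta$.

Suppose that a recombination is within a factor $1+\varepsilon$ of the optimum, where $\varepsilon\le1$. Since $N/W<1/\eta$, inequality (11) yields $\Gamma\le(1+\varepsilon)(1+1/\eta)\Gamma^*$. Therefore

$$\chi\le\chi^*+\tfrac52\varepsilon\eta+5 ,$$

and the associated cut has at least $\eta-\chi\ge(1-5\varepsilon)c^*-5$ edges. Take $\varepsilon_0=(1-\rho)/10$. For $\varepsilon=\varepsilon_0$, this cut has at least $\rho c^*$ edges whenever $\eta\ge20/(1-\rho)$, and smaller graphs can be solved by enumeration. Approximating the minimum TGI within $1+\varepsilon_0$ is thus NP-hard. □
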